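# A SHORT PROOF OF THE CONVERGENCE OF THE PROXIMAL ALTERNATING DIRECTION METHOD OF MULTIPLIERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of $f(x)+g(y)$ subject to $Ax=By$, where $f,g$ are closed convex proper functions on Hilbert spaces and $A,B$ are linear continuous operators. Attouch and Soueycatt proved that, if the Lagrangian has a saddle point, the proximal alternating direction method of multipliers converges weakly to one, the values of $f$ and $g$ converge, and the residuals tend strongly to zero. We give a short, self-contained proof of their full theorem. All the assertions are read off a single inequality, obtained by adding three lines. The only tools are the weak compactness of bounded sequences and the weak lower semicontinuity of closed convex functions. No monotone operator theory is used.

**Key words:** *convex optimization, proximal methods, alternating directions, multipliers, saddle points, weak convergence*

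**Mathematics Subject Classification:** *65K05, 65K10, 46N10, 49M27, 90C25*

---

## 1 Introduction

### 1.1 Problem Statement

The data are the following:

- $\mathcal X,\mathcal Y,\mathcal Z$ are real Hilbert spaces. The product $\mathcal H=\mathcal X\times\mathcal Y\times\mathcal Z$ carries its canonical scalar product.
- $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal Y\to\mathbb R\cup\{+\infty\}$ are closed, convex and proper.
- $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$ are linear and continuous, with adjoints $A^t$ and $B^t$.
- $\lambda$ is a fixed positive number.

We are interested in the problem

$$(P)\qquad \min\{f(x)+g(y):\ Ax-By=0\},$$

whose Lagrangian is

$$L(x,y,z)=f(x)+g(y)+\langle z,Ax-By\rangle .$$

The alternating direction method of multipliers is due to Glowinski and Marrocco ([12], 1975) and Gabay and Mercier ([11], 1976). Versions with proximal terms were studied in finite dimensions by Eckstein ([8], 1994) and Xu ([19], 2007), among others. Attouch and Soueycatt ([1], 2009) proved convergence in Hilbert spaces, assuming only that $L$ has a saddle point. Their proof has four parts:

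- the maximal monotonicity of the operator $M=(\partial_{x,y}L,-\partial_zL)$;
- an energy estimate, obtained by expanding the coupling terms;
- Opial's lemma [15] in a modified norm;
- a separate computation for the values of $f$ and $g$.

The shortest route known to us starts from a later observation. If the cycle of three updates is begun at $y$ instead of $x$, the method becomes a proximal point algorithm for $M$ in another metric. See Cai, Gu, He and Yuan ([5], 2013) for the classical method, Bredies and Sun ([4], 2017) for preconditioned versions in Hilbert spaces, and also [18], [20]. One then checks that the metric is equivalent to the canonical one, proves that $M$ is maximal monotone, and invokes Rockafellar's convergence theorem [16]. The convergence of the values needs a further argument.

A second line of work estimates the Lagrangian gap, as Chambolle and Pock ([6], 2016) do for their primal-dual algorithm. Banert, Boţ and Csetnek [2] (for $B=I$) and H. Sun [17] obtain such estimates for proximal alternating direction methods, but return to monotone operators to prove that the iterates converge. The work closest to ours is that of Lu and Yang ([13], 2023). They combine the reordering with a gap inequality to get a very short proof of the ergodic rate, in finite dimensions and without proximal terms.

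Our proof borrows from both lines. The reordering comes from the works just cited. The auxiliary variable $z+\lambda Ax$ is the Douglas–Rachford variable of Gabay [10] and Eckstein and Bertsekas [9]. Inequality (2.2) below is the counterpart, with proximal terms, of inequality (9) in [13]. Passing to weak limits in an inequality, rather than in the graph of an operator, goes back at least to Martinet [14], and the uniqueness of the limit is Opial's argument.

Our contribution is to derive this inequality directly from the algorithm and to show that it yields the whole theorem of [1]. The operator $M$, its maximality and the second computation for the values are then no longer needed.

We use two textbook facts ([3], Chapters 2 and 9). A weak cluster point means the weak limit of a subsequence.

- **(F1)** A bounded sequence in a Hilbert space has a weak cluster point. If it has only one, it converges weakly to that point.
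- **(F2)** A closed convex function on a Hilbert space is weakly sequentially lower semicontinuous.

### 1.2 Algorithm

From any $(x_0,y_0,z_0)\in\mathcal H$, the *proximal alternating direction method of multipliers* computes, for $k=0,1,2,\dots$,

$$\begin{cases}
x_{k+1}=\operatorname{argmin}_{\xi\in\mathcal X}\ \{f(\xi)+\langle z_k,A\xi\rangle+\frac\lambda2\|A\xi-By_k\|^2+\frac1{2\lambda}\|\xi-x_k\|^2\}\\[2pt]
y_{k+1}=\operatorname{argmin}_{\eta\in\mathcal Y}\ \{g(\eta)-\langle z_k,B\eta\rangle+\frac\lambda2\|B\eta-Ax_{k+1}\|^2+\frac1{2\lambda}\|\eta-y_k\|^2\}\\[2pt]
z_{k+1}=z_k+\lambda(Ax_{k+1}-By_{k+1}).
\end{cases}$$

Both minimized functions are closed, proper and strongly convex. So the iterates are well defined, and $f(x_k)$, $g(y_k)$ are finite for $k\ge1$. With $\partial$ denoting the convex subdifferential, the optimality conditions read

$$(PADMM)\quad\begin{cases}
\frac1\lambda(x_k-x_{k+1})-A^t\,[z_k+\lambda(Ax_{k+1}-By_k)]\in\partial f(x_{k+1})\\[2pt]
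\frac1\lambda(y_k-y_{k+1})+B^tz_{k+1}\in\partial g(y_{k+1})\\[2pt]
z_{k+1}=z_k+\lambda(Ax_{k+1}-By_{k+1}).
\end{cases}$$

The set $S$ of *equilibria* is the set of saddle points of $L$, that is, of the triples $(\bar x,\bar y,\bar z)$ such that

$$(\mathcal S)\qquad L(\bar x,\bar y,z)\le L(x,y,\bar z)\quad\text{for all }(x,y,z)\in\mathcal H .$$

Fixing $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$ and letting $z$ vary shows that $f(\bar x)$ and $g(\bar y)$ are finite and that $A\bar x=B\bar y$. Hence $(\mathcal S)$ is equivalent to the usual system

$$A\bar x=B\bar y,\qquad -A^t\bar z\in\partial f(\bar x),\qquad B^t\bar z\in\partial g(\bar y).$$

Taking $Ax=By$ in $(\mathcal S)$ shows that $(\bar x,\bar y)$ solves $(P)$.

## 2 Convergence of the PADMM Algorithm

**Theorem 2.1** (Attouch and Soueycatt [1]). *Suppose that $S\neq\emptyset$, and let $(x_k,y_k,z_k)$ be generated by $(PADMM)$ from any initial point. Then, as $k\to+\infty$:*

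*i) $(x_k,y_k,z_k)$ converges weakly to some $(x_\infty,y_\infty,z_\infty)\in S$.*

*ii) $f(x_k)\to f(x_\infty)$ and $g(y_k)\to g(y_\infty)$. In particular, $f(x_k)+g(y_k)$ tends to the optimal value of $(P)$.*

*iii) $\|Ax_k-By_k\|\to0$.*

*iv) $\|x_{k+1}-x_k\|\to0$, $\|y_{k+1}-y_k\|\to0$ and $\|z_{k+1}-z_k\|\to0$.*

*Proof.* The linear map $T(x,y,z)=(x,y,z+\lambda Ax)$ is continuous on $\mathcal H$, and so is its inverse $(x,y,s)\mapsto(x,y,s-\lambda Ax)$. Set

$$u_k=(x_{k+1},y_k,s_k)=T(x_{k+1},y_k,z_k),\qquad r_k=Ax_{k+1}-By_k .$$

For $k\ge1$, the multiplier update says that $s_{k-1}=z_k+\lambda By_k$. Hence

$$s_k-s_{k-1}=\lambda r_k. \tag{2.1}$$

**a)** Take any $(x,y,z)\in\mathcal H$, and let $u=(x,y,s)=T(x,y,z)$. For $k\geq1$, the subgradient inequalities for $f$ at $x_{k+1}$ and for $g$ at $y_k$, together with (2.1), give

$$\begin{aligned}
f(x_{k+1})+\langle z_k+\lambda r_k,\,A(x_{k+1}-x)\rangle&\ \le\ f(x)+\tfrac1\lambda\langle x_k-x_{k+1},\,x_{k+1}-x\rangle,\\
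g(y_k)-\langle z_k,\,B(y_k-y)\rangle&\ \le\ g(y)+\tfrac1\lambda\langle y_{k-1}-y_k,\,y_k-y\rangle,\\
\langle r_k,\,z-z_k-\lambda A(x_{k+1}-x)\rangle&\ =\ \tfrac1\lambda\langle s_{k-1}-s_k,\,s_k-s\rangle .
\end{aligned}$$

Add the three lines. The terms $\lambda\langle r_k,A(x_{k+1}-x)\rangle$ and $\langle z_k,r_k\rangle$ cancel, leaving

$$L(x_{k+1},y_k,z)\ \le\ L(x,y,z_k)+\tfrac1\lambda\langle u_{k-1}-u_k,\,u_k-u\rangle. \tag{2.2}$$

**b)** Choose $(x,y,z)\in S$. By $(\mathcal S)$, the scalar product in (2.2) is nonnegative, which means that

$$\|u_k-u\|^2+\|u_k-u_{k-1}\|^2\le\|u_{k-1}-u\|^2 .$$

So $\|u_k-u\|$ converges for every $u\in T(S)$. Since $S\ne\emptyset$, the sequence $(u_k)$ is bounded and $\|u_k-u_{k-1}\|\to0$. Applying $T^{-1}$ gives iv), and then the multiplier update gives iii). Moreover, (2.2) becomes

$$L(x_{k+1},y_k,z)\le L(x,y,z_k)+o(1)\quad\text{for each fixed }(x,y,z)\in\mathcal H. \tag{2.3}$$

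**c)** Let $\bar u=T(\bar x,\bar y,\bar z)$ be a weak cluster point of $(u_k)$. Along a subsequence, $(x_{k+1},y_k,z_k)$ converges weakly to $(\bar x,\bar y,\bar z)$. By (F2), passing to the limit in (2.3) gives exactly $(\mathcal S)$. Thus $\bar u\in T(S)$.

Let $u'$ be any weak cluster point of $(u_k)$. By b), the sequence

$$2\langle u_k,\bar u-u'\rangle=\|u_k-u'\|^2-\|u_k-\bar u\|^2+\|\bar u\|^2-\|u'\|^2$$

converges. Its limit equals both $2\langle\bar u,\bar u-u'\rangle$ and $2\langle u',\bar u-u'\rangle$, so $u'=\bar u$. By (F1), $u_k$ converges weakly to $\bar u$, and applying $T^{-1}$ gives i).

**d)** Choose $(x,y,z)=(x_\infty,y_\infty,0)$ in (2.3). Since $Ax_\infty=By_\infty$, this reads

$$f(x_{k+1})+g(y_k)\le f(x_\infty)+g(y_\infty)+o(1).$$

By (F2), $\liminf f(x_{k+1})\ge f(x_\infty)$ and $\liminf g(y_k)\ge g(y_\infty)$. These three inequalities force ii). $\square$

**Comments**

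1. The sequence $(u_k)$ is the proximal point sequence of Section 1.1, written in coordinates in which its metric is the canonical one. Of the proof of Rockafellar's theorem we keep the decrease of distances and Opial's argument, and both are written out above. The rest is replaced as follows.

   | Step of the proximal point route | Replaced by |
   |---|---|
   | Rewriting the method as an inclusion for $M$, and monotonicity of $M$ | The three lines of a) |
   | Strong positivity of the metric operator | The formula for $T^{-1}$ |
   | Maximality of $M$ and weak-strong closedness of its graph | (F2) applied to (2.3) |
   | A separate estimate for the values | The choice $z=0$ in (2.3) |

2. Inequality (2.2) also gives a summable error bound, of a kind familiar for splitting methods (see [7]). Fix $(\bar x,\bar y,\bar z)\in S$, let $\bar u=T(\bar x,\bar y,\bar z)$, and set

   $$D_f(x)=f(x)-f(\bar x)+\langle\bar z,A(x-\bar x)\rangle,\qquad D_g(y)=g(y)-g(\bar y)-\langle\bar z,B(y-\bar y)\rangle .$$

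   These functions are nonnegative and vanish at $\bar x$ and $\bar y$ respectively. At the point $(\bar x,\bar y,\bar z)$, (2.2) gives

   $$2\lambda\,[D_f(x_{k+1})+D_g(y_k)]\le\|u_{k-1}-\bar u\|^2-\|u_k-\bar u\|^2 .$$

   Summing over $k$, we get

   $$\sum_{k\ge1}\,[D_f(x_{k+1})+D_g(y_k)]\le\frac1{2\lambda}\|u_0-\bar u\|^2. \tag{2.4}$$

## 3 Applications

We illustrate (2.4) on two of the examples of [1]. In both, we assume that an equilibrium $(\bar x,\bar y,\bar z)$ exists.

### 3.1 Domain Decomposition for PDE's

Let a bounded domain $\Omega$ be split into two disjoint connected Lipschitz subdomains $\Omega_1,\Omega_2$ with interface $\Gamma$. Suppose that each $\partial\Omega_i\cap\partial\Omega$ has positive surface measure. Let $\mathcal X$ and $\mathcal Y$ be the spaces of $H^1$ functions on $\Omega_1$ and $\Omega_2$ that vanish on $\partial\Omega$, with the norms $\|\nabla\cdot\|_{L^2}$. Let $A$ and $B$ be the trace operators into $\mathcal Z=L^2(\Gamma)$. For $h\in L^2(\Omega)$, take

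$$f(x)=\tfrac12\|x\|^2-\int_{\Omega_1}hx,\qquad g(y)=\tfrac12\|y\|^2-\int_{\Omega_2}hy .$$

Problem $(P)$ is then the Dirichlet problem on $\Omega$, and our assumption is that it has a multiplier in $L^2(\Gamma)$. Here $D_f(x)=\frac12\|x-\bar x\|^2$ and $D_g(y)=\frac12\|y-\bar y\|^2$. By (2.4), the errors in the energy norms are square summable. In particular, we recover the strong convergence observed in [1].

### 3.2 Optimal Control

Let $\Omega$ be a bounded open set. Take $\mathcal X=H_0^1(\Omega)$, $\mathcal Y=L^2(\Omega)$ and $\mathcal Z=H^{-1}(\Omega)$. Let $A=-\Delta$, and let $B$ be the canonical injection. Given $x_d\in L^2(\Omega)$, $\alpha>0$ and a nonempty closed convex set $C\subset L^2(\Omega)$ with indicator function $\delta_C$, take

$$f(x)=\tfrac12\|x-x_d\|_{L^2}^2,\qquad g(y)=\tfrac\alpha2\|y\|_{L^2}^2+\delta_C(y).$$

Strong convexity gives $D_g(y)\ge\frac\alpha2\|y-\bar y\|^2$. By (2.4), the controls $y_k$ converge strongly to $\bar y$, with square summable errors. Then iii) gives

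$$A(x_k-\bar x)=(Ax_k-By_k)+B(y_k-\bar y)\to0 .$$

Since $A$ is an isomorphism, the states $x_k$ converge strongly in $H_0^1(\Omega)$.

## References

[1] H. Attouch and M. Soueycatt, Augmented Lagrangian and proximal alternating direction methods of multipliers in Hilbert spaces. Applications to games, PDE's and control, *Pacific J. Optim.* 5 (2009) 17–37.

[2] S. Banert, R.I. Boţ and E.R. Csetnek, Fixing and extending some recent results on the ADMM algorithm, *Numer. Algorithms* 86 (2021) 1303–1325; arXiv:1612.05057.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] K. Bredies and H. Sun, A proximal point analysis of the preconditioned alternating direction method of multipliers, *J. Optim. Theory Appl.* 173 (2017) 878–907.

[5] X. Cai, G. Gu, B. He and X. Yuan, A proximal point algorithm revisit on the alternating direction method of multipliers, *Sci. China Math.* 56 (2013) 2179–2186.

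[6] A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.* 159 (2016) 253–287.

[7] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, R. Glowinski, S. Osher and W. Yin (eds.), Springer, 2016, pp. 115–163.

[8] J. Eckstein, Some saddle-function splitting methods for convex programming, *Optim. Methods Softw.* 4 (1994) 75–83.

[9] J. Eckstein and D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992) 293–318.

[10] D. Gabay, Applications of the method of multipliers to variational inequalities, in *Augmented Lagrangian Methods*, M. Fortin and R. Glowinski (eds.), North-Holland, Amsterdam, 1983, pp. 299–331.

[11] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Comput. Math. Appl.* 2 (1976) 17–40.

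[12] R. Glowinski and A. Marrocco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, *RAIRO* 9, R-2 (1975) 41–76.

[13] H. Lu and J. Yang, On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM, arXiv:2305.02165, 2023.

[14] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle* 4 (1970) 154–158.

[15] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967) 591–597.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976) 877–898.

[17] H. Sun, Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces, arXiv:1611.04801, 2016.

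[18] D. Sun, Y. Yuan, G. Zhang and X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, *SIAM J. Optim.* 35 (2025) 1165–1193.

[19] M.H. Xu, Proximal alternating directions method for structured variational inequalities, *J. Optim. Theory Appl.* 134 (2007) 107–117.

[20] B. Yang, X. Zhao, X. Li and D. Sun, An accelerated proximal alternating direction method of multipliers for optimal decentralized control of uncertain systems, arXiv:2304.11037, 2023.
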